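\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\QED}{\hfill\fbox{Q.E.D.}\medskip}

\title{Sharp Information Thresholds for Decision-Making\\ under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker must act on a case that belongs to one of $K$ classes. Any number of clues is available. The error rates of each clue are known, but the dependence between clues is not. We determine how many clues it takes to guarantee, within $\eps$, the payoff that all of them together can guarantee. For fixed $K$, and in the worst case over priors, clues and bounded decision problems, this information threshold is
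\[
N(K,\eps)=\Theta\!\left(\eps^{-2(K-1)/(K+2)}\right).
\]
The bounds match with no logarithmic gap, and binary clues already attain the lower one. The threshold depends neither on the number of clues nor on the number of actions, and its exponent is always less than 2. We also solve the opposite regime for the task of naming the class. For fixed $\eps$ and growing $K$, the threshold is $\Theta(K^{\lceil 1/\eps\rceil})$, and it drops to $K^{2+o(1)}$ if every clue is binary. These results give an exact form to Balayla's proposal that evidence has a point of saturation.
\end{abstract}

\section{Glossary of Terminology}
We draw on diagnostic testing, decision theory and convex geometry. Table 1 lists the terms used throughout.

\begin{center}
\begin{tabular}{|l|c|p{6.2cm}|p{2.9cm}|}
\hline
\multicolumn{4}{|l|}{\textbf{Table 1. Glossary}}\\ \hline
\textbf{Term}&\textbf{Notation}&\textbf{Definition}&\textbf{Alternative}\\ \hline
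Class&$\theta$&The unknown truth, one of $K\ge2$ possibilities.&State, hypothesis\\ \hline
Prior&$\phi$&The distribution of $\theta$.&Prevalence\\ \hline
Clue&$Y_i$&An observation with finitely many outcomes and a known law in each class.&Test, source, experiment\\ \hline
Panel&$S$&A set of clues, fixed before any outcome is seen.&Battery\\ \hline
Guarantee&$V(S)$&The expected payoff that $S$ secures under every dependence.&Robust value\\ \hline
Threshold&$N(K,\eps)$&The panel size that always suffices to come within $\eps$ of the full guarantee.&Saturation point\\ \hline
\end{tabular}
\end{center}

We write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. The $\ell_p$ norm of a vector is $|x|_p$, the indicator vector of a set $T$ is $\one_T$, and inequalities between vectors hold coordinatewise. We fix
\begin{equation}
d=K-1,\qquad \gamma=\frac{2d}{d+3},\qquad\text{so that}\qquad \frac1\gamma=\frac12+\frac{3}{2d}.
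\end{equation}
Unless otherwise indicated, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line.

\section{Evidence and the Point of Saturation}
A test with true positive rate $a$ and true negative rate $b$ sends a prior $\phi$ to the posterior $\rho(\phi)=a\phi/(a\phi+(1-b)(1-\phi))$ after a positive result. Balayla located the point of maximum curvature of this curve \cite{bal20} and showed that $\phi+\rho=1$ there \cite{bal22}. He called this point the information threshold and suggested that little is gained by collecting evidence past it. His illustration is an observer who wonders whether a stranger is married and can go on finding clues forever: a companion, a child, a ring, a shared address.

The curve of one test cannot settle the value of further tests, and for clues known to be independent given the class, no universal saturation point exists. Take even prior odds and $n$ such clues with $a=b=\frac12+n^{-1/2}$. As $n$ grows, their majority is correct with probability tending to $0.977\ldots$, by the central limit theorem. On any $m=o(n)$ of them, the two classes are at Kullback--Leibler divergence $O(m/n)$, so the accuracy tends to $\frac12$.

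A ring and a shared address are not independent, however, and the observer does not know how they are related. The same is true of a clinician who has a published sensitivity and specificity for each test and no study of the tests in combination. De Oliveira, Ishii and Lin \cite{dil} studied this situation, and theirs is the closest earlier work. They proved that with two classes and two actions, the best single clue guarantees as much as all clues together. In general, they bounded the number of clues needed for exact optimality by the number of extremal beliefs of the decision problem. That number grows without limit with the number of actions, even when $K=2$. Approximating the decision problem by a polytope, as in Dudley's theorem \cite{dud}, leads to a bound of order $\eps^{-(K-1)/2}$ at tolerance $\eps$.

Theorem 1 below shows that the true order is $\eps^{-\gamma}$. The exponent $\gamma$ is known from the approximation of zonoids by sums of segments, through work of Bourgain, Lindenstrauss and Milman \cite{blm}, Matou\v{s}ek \cite{mat} and Siegel \cite{sie}. For sums of general symmetric convex sets, Basu et al.\ \cite{basu} obtained $O(K/\eps^2)$ summands. Neither side of Theorem 1 follows from those statements. For the upper bound, the functions to be summed have no a priori bound on their size or their slopes. For the lower bound, we must defeat every rule based on a small panel, and the loss is an average rather than a maximum.

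\section{Bayesian Decisions with Unknown Dependence}
\subsection{The Guarantee of a Panel}
An action is described by its payoff in each class. Allowing randomized actions, a \emph{decision problem} is a nonempty compact convex set $U\subset[0,1]^K$. Naming the class corresponds to the probability simplex. Choosing a treatment, or reporting a posterior under a rescaled Brier score, corresponds to other sets $U$.

There are $n$ clues, and clue $i$ has law $P_i(\cdot\mid\theta)$ in class $\theta$. A \emph{rule} for a panel $S\subset[n]$ assigns a point $r(y)\in U$ to each list of outcomes $y=(y_i)_{i\in S}$. Following \cite{dil}, we put
\begin{equation}
V(S)=\max_r\ \min\ \E\big[r(Y_S)_\theta\big],
\end{equation}
where the minimum is over all joint laws under which $\theta$ has law $\phi$ and each $Y_i$ has conditional law $P_i(\cdot\mid\theta)$. By the minimax theorem, $V(S)$ is also the payoff of a Bayesian who faces the least favorable joint law.

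The \emph{information threshold} $N(K,\eps)$ is the least $m$ such that, for every prior, every decision problem, every $n$ and every family of $n$ clues, some panel satisfies
\begin{equation}\label{def}
|S|\le m\qquad\text{and}\qquad V(S)\ge V([n])-\eps .
\end{equation}

\subsection{Score Sheets}
Call $v\in\R^K$ \emph{attainable} if $v\le u$ for some $u\in U$. Let $h(x)=\max_{u\in U}\ip ux$. By separation, $v$ is attainable if and only if $\ip vx\le h(x)$ for all $x\ge0$.

A \emph{score sheet} for $S$ consists of a vector $t\in\R^K$ and penalty vectors $\pi_i(y_i)\in\R_+^K$, one for each outcome of each clue in $S$, such that $t-\sum_{i\in S}\pi_i(y_i)$ is attainable for every $y$. Its \emph{value} is
\[
\ip\phi t-\sum_{i\in S}c_i,\qquad c_i=\E\big[\pi_i(Y_i)_\theta\big],
\]
which does not depend on the joint law. The next lemma is transport duality, in a form close to the decomposition of decision problems in \cite{dil}.

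\begin{lem}\label{dual}
$V(S)$ is the largest value of a score sheet for $S$. Some optimal sheet has $t\in[0,1]^K$.
\end{lem}
\pf Given a sheet, choose $r(y)\in U$ above $t-\sum_i\pi_i(y_i)$. This rule earns at least the value of the sheet under every joint law.

Conversely, let $r$ be an optimal rule. The case $S=\emptyset$ is trivial. Otherwise, for each $\theta$, minimizing the mean of $r(Y_S)_\theta$ subject to the marginals is a finite linear program. Its dual gives functions $f_{i\theta}$ with $\sum_if_{i\theta}(y_i)\le r(y)_\theta$ for all $y$, whose means add up to that minimum. Put $t_\theta=\sum_i\max f_{i\theta}$ and $\pi_i(y_i)_\theta=\max f_{i\theta}-f_{i\theta}(y_i)$. This sheet has value $V(S)$. Evaluating at the maximizers shows that $t_\theta\le1$. If $t_\theta<0$, replace $t_\theta$ and all penalties of class $\theta$ by 0. This is allowed because $r\ge0$, and it does not lower the value. \QED

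Fix such an optimal sheet for the full family $[n]$. For $x\in\R_+^K$ define
\begin{equation}
g_i(x)=\min_{y_i}\ip{\pi_i(y_i)}x,\qquad G=\sum_{i=1}^n g_i,\qquad F(x)=\ip tx-h(x).
\end{equation}
The \emph{penalty functions} $g_i$ are nonnegative, nondecreasing, concave and homogeneous of degree one. The function $F$ is homogeneous, and it is 1-Lipschitz for $|\cdot|_1$ because $t-u\in[-1,1]^K$ for $u\in U$. Attainability says exactly that $G\ge F$.

Suppose that weights $w_i\ge0$ satisfy
\begin{equation}\label{goal}
\sum_iw_ic_i\le\sum_ic_i,\qquad \sum_iw_ig_i(x)\ge F(x)-\eps|x|_1\quad\text{for all }x\ge0 .
\end{equation}
Then $t-\eps\one$ and the penalties $w_i\pi_i$ form a score sheet for the panel $S=\{i:w_i>0\}$. Hence $V(S)\ge V([n])-\eps$. Our task is to satisfy (\ref{goal}) with few nonzero weights.

\section{Properties of the Penalty Functions}
Lipschitz constants in this section refer to $|\cdot|_1$. A \emph{box} is a set $\Omega=\prod_{l=1}^d[0,\lambda_l]$ with $0\le\lambda_l\le1$. Its size at scale $\delta$ is
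\[
\operatorname{size}(\Omega,\delta)=\prod_{l=1}^d\Big(1+\frac{\sqrt{\lambda_l}}{\delta}\Big).
\]
We first prepare two tools for functions with bounded slopes, arranged so that thin boxes cost little. We then show that the penalty functions can be brought within their reach.

\subsection{Curvature and Interpolation}
The first tool spaces points evenly in position and slope together, an idea of Dudley \cite{dud} and of Bronshtein and Ivanov \cite{bi}.

\begin{lem}\label{net}
Let $f_1,\dots,f_n$ be convex and 1-Lipschitz on a box $\Omega$, let $f=(f_1,\dots,f_n)$, and let $0<\delta\le1$. There is a set $\mathcal N\subset\Omega$ of at most $9^d\operatorname{size}(\Omega,\delta)$ points such that every $f(x)$, $x\in\Omega$, is within Euclidean distance $2d\sqrt n\,\delta^{3/2}$ of the convex hull of $f(\mathcal N)$.
\end{lem}
\pf Discard the sides of length zero. The function $H(x)=\frac1n\sum_if_i(x)+|x|_2^2$ is 3-Lipschitz on $\Omega$. For $s\in[-4,4]^d$, let $v(s)$ minimize $H-\ip s\cdot$ over $\Omega$, and put
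\[
z(s)_l=v(s)_l/\sqrt{\lambda_l}+\sqrt{\lambda_l}\,s_l .
\]
This coordinate ranges within an interval of length $9\sqrt{\lambda_l}$. Cut the product of these intervals into cubes of side $\delta$. For each cube that contains some $z(s)$, choose one such $s$ and put $v(s)$ in $\mathcal N$.

Given $s$, let $s'$ be the choice made for its cube, and write $v=v(s)$ and $v'=v(s')$. The minimality of $v'$ and the inequality $4AB\le(A+B)^2$ give
\[
H(v')-H(v)-\ip s{v'-v}\le\ip{s'-s}{v'-v}\le\tfrac14|z(s')-z(s)|_2^2\le d\delta^2 .
\]
Fix $x\in\Omega$. By the minimality of $v$, for every $s\in[-4,4]^d$ we obtain
\[
\min_{v'\in\mathcal N}\big[H(v')-\ip s{v'-x}\big]\le H(x)+d\delta^2 .
\]
The minimax theorem now gives a random point $Z\in\mathcal N$, with mean $\bar z$, such that
\[
\E H(Z)+4|\bar z-x|_1\le H(x)+d\delta^2\le H(\bar z)+3|\bar z-x|_1+d\delta^2 .
\]
In terms of the Jensen gaps $\Delta_i=\E f_i(Z)-f_i(\bar z)\ge0$, this reads
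\begin{equation}
\frac1n\sum_i\Delta_i+\E|Z-\bar z|_2^2+|\bar z-x|_1\le d\delta^2 .
\end{equation}
The second term gives $\Delta_i\le\E|Z-\bar z|_1\le d\delta$. The first then gives $\sum_i\Delta_i^2\le d^2n\delta^3$. The third gives $|f(\bar z)-f(x)|_2\le d\sqrt n\,\delta^2$. Thus $|\E f(Z)-f(x)|_2\le2d\sqrt n\,\delta^{3/2}$. \QED

\subsection{Discarding Clues}
The second tool follows the scheme of Matou\v{s}ek \cite{mat} and Siegel \cite{sie}: remove a fixed fraction of the terms at a time, and control the error on a sequence of nets. We use the partial coloring theorem of Lovett and Meka \cite[Theorem 4]{lm}:

\begin{quote}
If $v_j\in\R^n$ and $\tau_j\ge0$ satisfy $\sum_j\exp(-\tau_j^2/16)\le n/16$, then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\ip\chi{v_j}|\le\tau_j|v_j|_2$ for all $j$.
\end{quote}
They state it for finitely many vectors, with coordinates arbitrarily close to $\pm1$. The form above, for countably many vectors, follows by compactness.

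\begin{lem}\label{thin}
Let $m\ge1$ be an integer, and let $\mathcal B$ be a finite list of boxes with $\sum_{\Omega\in\mathcal B}\operatorname{size}(\Omega,m^{-1/d})\le Am$. Let $p_1,\dots,p_n>0$ have sum at most 1, and let $f_{i,\Omega}$ be convex and $p_i$-Lipschitz on $\Omega$. Let $\mathcal C$ be a set of at most $m$ vectors in $\R^n$. Then some $w\in\R_+^n$ with at most $C'm$ nonzero entries satisfies $\ip wv=\ip\one v$ for all $v\in\mathcal C$, and
\[
\Big|\sum_i(w_i-1)f_{i,\Omega}(x)\Big|\le C'm^{-1/\gamma}\qquad\text{for all }\Omega\in\mathcal B,\ x\in\Omega .
\]
Here $C'$ depends only on $d$ and $A$.
\end{lem}
\pf Constants in this proof may depend on $A$. Add $p$ to $\mathcal C$ and start from $w=\one$. Suppose that the current $w$ preserves the vectors of $\mathcal C$ and has $\nu\ge C_1m$ nonzero entries, where $C_1$ is a large constant. Among these entries, let $I$ index the $\lceil\nu/2\rceil$ with the smallest $w_ip_i$. Since $\sum w_ip_i\le1$, they satisfy $w_ip_i\le2/\nu$. So the map
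\[
\tilde f_\Omega=\big(\tfrac\nu2w_if_{i,\Omega}\big)_{i\in I}
\]
has convex 1-Lipschitz coordinates. Apply Lemma \ref{net} to it at the scales $\delta_j=2^{-j}(C_1/\nu)^{1/d}$, $j\ge0$. We have $\delta_j\le m^{-1/d}$, and $\delta^d\operatorname{size}(\Omega,\delta)$ increases with $\delta$. Hence the nets of level $j$ have at most $9^dA\,2^{jd}\nu/C_1$ points over all boxes.

Apply the partial coloring theorem in $\R^I$ to the following vectors.
\begin{itemize}
\item The vectors $(w_iv_i)_{i\in I}$ for $v\in\mathcal C$, and $\tilde f_\Omega(x)$ for $x$ in a net of level 0, with $\tau=0$.
\item For $x$ in a net of level $j\ge1$, the difference between $\tilde f_\Omega(x)$ and the nearest convex combination of the values of $\tilde f_\Omega$ at level $j-1$, with $\tau=4\sqrt{(d+1)j}$. Its norm is at most $2d\sqrt\nu\,\delta_{j-1}^{3/2}$.
\end{itemize}
The hypothesis holds for large $C_1$, because
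\[
m+1+\frac{9^dA\nu}{C_1}\sum_{j\ge0}2^{jd}e^{-(d+1)j}\le\frac\nu{32}.
\]
By induction on the level, the resulting $\chi$ satisfies
\[
|\ip\chi{\tilde f_\Omega(x)}|\le C\sum_{j\ge1}\sqrt{j\nu}\,\delta_{j-1}^{3/2}\le C\nu^{1-1/\gamma}
\]
at every net point. Letting $j\to\infty$ in Lemma \ref{net} extends this bound to all $x\in\Omega$.

Replacing $\chi$ by $-\chi$ if necessary, at least $\nu/8$ of its coordinates equal $-1$. Replace $w_i$ by $(1+\chi_i)w_i$ for $i\in I$. This preserves the vectors of $\mathcal C$, leaves at most $7\nu/8$ nonzero entries, and changes each $\sum_iw_if_{i,\Omega}(x)$ by at most $C\nu^{-1/\gamma}$. Repeat until $\nu<C_1m$. The errors are bounded by a geometric series with sum at most $Cm^{-1/\gamma}$. \QED

\subsection{When a Class Is Almost Excluded}\label{boundary}
Penalty functions can be arbitrarily steep where a coordinate of $x$ is small, since a rare outcome may carry an enormous penalty. We show that their steepness is limited wherever the constraint $G\ge F$ is nearly tight.

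For $0<\tau\le1$, let $D_\tau$ be the set of $x\in[0,1]^K$ whose nonzero coordinates are all at least $\tau$. For $0<\sigma\le1$, a geometric subdivision of each coordinate splits $D_\tau$ into at most $C(\log(2/\tau)/\sigma)^K$ sets, called \emph{$\sigma$-cells}, in which any two points satisfy $x\le(1+\sigma)z$. Monotonicity and homogeneity give
\begin{equation}\label{cell}
x\le(1+\sigma)z\quad\Longrightarrow\quad g_i(x)\le(1+\sigma)g_i(z).
\end{equation}
Given $0<\eps<1$, let $\eta=2^{-J}$ be the largest power of two not exceeding $\eps^{1/(4K)}$. Put
\[
\alpha=\frac1{2(K+1)},\qquad R=\{x\in D_\eps:\ G(x)\le F(x)+3K\eta\}.
\]

\begin{lem}\label{holder}
There are numbers $p_i>0$ with $\sum_ip_i\le C$ such that, for all $i$, all $x\in R$ and all $\theta$,
\[
g_i(x)-g_i\big(x-x_\theta\one_{\{\theta\}}\big)\le p_i\max(x_\theta,\eta)^\alpha .
\]
\end{lem}
\pf For $x\in R$, put $x^{(0)}=0$ and $x^{(J+1)}=x$. For $1\le j\le J$, let $x^{(j)}$ be $x$ with every coordinate below $2^{-j}$ replaced by zero. Fix $0\le j\le J$. Then $|x-x^{(j)}|_1\le K2^{-j}$. Since $G\ge F$ everywhere and $x\in R$,
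\begin{equation}\label{tight}
G(x^{(j+1)})\le4K,\qquad G(x^{(j+1)})-G(x^{(j)})\le G(x)-F(x^{(j)})\le4K2^{-j}.
\end{equation}
These inequalities bound a sum over clues at a single point. We need to bound the sums of the suprema
\[
B_{ij}=\sup_{x\in R}g_i(x^{(j+1)}),\qquad I_{ij}=\sup_{x\in R}\big[g_i(x^{(j+1)})-g_i(x^{(j)})\big].
\]

The points $x^{(j+1)}$ lie in $D_\tau$, with $\tau=2^{-j-1}$ if $j<J$ and $\tau=\eps$ if $j=J$. In both cases $\log(2/\tau)\le C(j+1)$. Group the points of $R$ by the $\sigma$-cell of $x^{(j+1)}$ and the support of $x^{(j)}$. There are at most $C((j+1)/\sigma)^K$ groups. Choose a representative $z$ in each.

Taking $\sigma=1$, (\ref{cell}) gives $B_{ij}\le2\sum_zg_i(z^{(j+1)})$. By (\ref{tight}), $\sum_iB_{ij}\le C(j+1)^K$.

For general $\sigma$, a point $x$ in the group of $z$ satisfies $x^{(j+1)}\le(1+\sigma)z^{(j+1)}$ and $z^{(j)}\le(1+\sigma)x^{(j)}$. By (\ref{cell}),
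\[
I_{ij}\le\sum_z\big[g_i(z^{(j+1)})-g_i(z^{(j)})\big]+2\sigma B_{ij}.
\]
Sum over $i$, use (\ref{tight}), and take $\sigma=2^{-j/(K+1)}$. We obtain
\[
\sum_iI_{ij}\le C(j+1)^K\big(\sigma^{-K}2^{-j}+\sigma\big)\le C(j+1)^K2^{-2\alpha j}.
\]
Therefore the numbers $p_i=\frac1n+2\sum_{j=0}^J2^{\alpha j}I_{ij}$ have sum at most $C$.

Finally, given $x\in R$ and $\theta$, let $j_0\le J$ be the largest index with $x^{(j_0)}_\theta=0$. Then $x^{(j_0)}\le x-x_\theta\one_{\{\theta\}}$ and $2^{-j_0}\le2\max(x_\theta,\eta)$. The difference in the lemma is thus at most $\sum_{j\ge j_0}I_{ij}\le2^{-\alpha j_0}p_i/2\le p_i\max(x_\theta,\eta)^\alpha$. \QED

\section{The Information Threshold}
\begin{thm}
For every $K\ge2$ there are positive constants $c$, $C$ and $\eps_0$ such that, for $0<\eps\le\eps_0$,
\begin{equation}
\boxed{\ c\,\eps^{-2(K-1)/(K+2)}\ \le\ N(K,\eps)\ \le\ C\,\eps^{-2(K-1)/(K+2)}\ }
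\end{equation}
The lower bound holds even if all clues are binary and there are finitely many pure actions.
\end{thm}

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
\multicolumn{7}{|l|}{\textbf{Table 2. The exponent of $1/\eps$}}\\ \hline
Number of classes $K$&2&3&4&5&10&$\to\infty$\\ \hline
Polytope approximation&$1/2$&$1$&$3/2$&$2$&$9/2$&$\to\infty$\\ \hline
True value&$1/2$&$4/5$&$1$&$8/7$&$3/2$&$\to2$\\ \hline
\end{tabular}
\end{center}

\subsection{Proof of the Upper Bound}
Keep the notation of Section \ref{boundary}. Let $m=\lceil\eps^{-\gamma}\rceil$ and $\Lambda=\log(2/\eps)$. We specify the data for Lemma \ref{thin}.

\medskip\noindent\textit{The preserved vectors.} Let $\mathcal C$ consist of $(c_i)_i$ and of $(g_i(z))_i$ for one point $z$ in each $\eta$-cell of $D_\eps$. It has at most $1+C\Lambda^K\eps^{-1/4}$ members. As $\gamma\ge\frac12$, this is at most $m$ for small $\eps$.

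\medskip\noindent\textit{The boxes.} Sort the points $x\in R$ with $|x|_\infty=1$ into types. A type names one coordinate that equals 1. For each of the other $d$ coordinates $l$, it specifies either that $x_l=0$ or that $2^{-k_l-1}<x_l\le2^{-k_l}$, where $k_l$ is an integer between 0 and $\log_2(1/\eps)$. In the first case put $\lambda_l=v_l=0$. In the second put
\[
\lambda_l=\max(2^{-k_l},\eta)^\alpha,\qquad v_l=\lambda_l2^{k_l}x_l .
\]
In the coordinates $v$, each nonempty type lies in a box $\Omega=\prod_l[0,\lambda_l]$. Summing one coordinate at a time,
\[
\sum_\Omega\operatorname{size}(\Omega,m^{-1/d})\le K\Big(C\Lambda+Cm^{1/d}\big(1+\Lambda\eta^{\alpha/2}\big)\Big)^d\le Cm .
\]
The last step holds because $\Lambda\le Cm^{1/d}$ and $\Lambda\eta^{\alpha/2}\le C$.

\medskip\noindent\textit{The functions.} Let $x$ belong to a given type, and let $\pi$ be a penalty vector of clue $i$ with $g_i(x)=\ip\pi x$. Then $g_i(x-x_l\one_{\{l\}})\le g_i(x)-\pi_lx_l$, so Lemma \ref{holder} gives $\pi_lx_l\le p_i\lambda_l$. If $x_l\ne0$, it follows that $\pi_l\le2p_i\lambda_l2^{k_l}$. Thus $\ip\pi\cdot$, read as an affine function of $v\in\Omega$, is $2p_i$-Lipschitz.

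Let $-f_{i,\Omega}$ be the minimum of all the affine functions obtained in this way from points of the type. Then $f_{i,\Omega}$ is convex and $2p_i$-Lipschitz on $\Omega$, and it equals $-g_i$ at every point of the type.

\medskip\noindent\textit{Conclusion.} Apply Lemma \ref{thin}, after dividing these functions by $2\sum_ip_i\le C$. We obtain weights $w$ with at most $Cm$ nonzero entries and $\sum w_ic_i=\sum c_i$. Put $\widehat G=\sum w_ig_i$, and consider $x\in D_\eps$ with $|x|_\infty=1$.

If $x\in R$, then $\widehat G(x)\ge G(x)-Cm^{-1/\gamma}\ge F(x)-C\eps$.

If $x\notin R$, let $z$ be the chosen point of its $\eta$-cell. Using $\widehat G(z)=G(z)$, (\ref{cell}) twice, and $F(x)\le K$, we get
\[
\widehat G(x)\ge\frac{G(x)}{(1+\eta)^2}\ge\frac{G(x)}{1+3\eta}\ge\frac{F(x)+3K\eta}{1+3\eta}\ge F(x).
\]

Now take any $x\ge0$ with $|x|_\infty=1$, and replace its coordinates below $\eps$ by zero. This produces a point of $D_\eps$, does not increase $\widehat G$, and changes $F$ by at most $K\eps$. By homogeneity, $\widehat G(x)\ge F(x)-C\eps|x|_1$ for all $x\ge0$. This is (\ref{goal}) with $C\eps$ in place of $\eps$, and rescaling $\eps$ finishes the proof. \QED

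\subsection{Proof of the Lower Bound}
We will bound the loss of a panel from below by an $L^1$ distance to a space of small dimension. We first construct functions that stay far from all such spaces. Nearly orthogonal ridge functions were used for entropy bounds by Siegel and Xu \cite{sx}, and the counting step follows the method of Maiorov and Ratsaby \cite{mr}.

Let $\mu$ be the uniform probability on $\mathcal X=[-4d,4]\times[0,4]^{d-1}$. Write $x=(x_1,x')$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. Let $Q$ be a large integer and $M=Q^d$. Define the hat function
\begin{equation}\label{hat}
\psi(t)=(1-|t|)^+=(t+1)^+-2t^++(t-1)^+ .
\end{equation}
For $\omega\in\R^M$, indexed by $k\in\{0,\dots,Q-1\}^{d-1}$ and $j\in\{0,\dots,Q-1\}$, put
\[
\Psi_\omega(x)=\sqrt{Q/M}\ \sum_{k,j}\omega_{kj}\,\psi\big(Qx_1+\ip k{x'}-4j\big).
\]

\begin{lem}\label{far}
There is $c_0>0$, depending only on $d$, with the following property for all large $Q$. Given at most $e^{c_0M}$ affine spaces of bounded measurable functions on $\mathcal X$, each of dimension at most $c_0M$, there is $\omega\in\{-1,1\}^M$ such that $\Psi_\omega$ is at $L^1$ distance at least $c_0$ from all of them.
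\end{lem}
\pf \textit{Step 1: separation.} We claim that, for some $\kappa\in(0,1]$ depending only on $d$,
\begin{equation}\label{riesz}
\|\Psi_\omega\|_2\ge\kappa|\omega|_2/\sqrt M\qquad\text{for all }\omega\in\R^M .
\end{equation}
For $x'\in[0,4]^{d-1}$, every term of $\Psi_\omega$ vanishes unless $x_1\in[-4d,4]$. Plancherel's theorem in the variable $Qx_1$ therefore gives
\[
\int_{-4d}^4\Psi_\omega^2\,dx_1=\frac1M\int_\R\Big(\frac{\sin\pi\tau}{\pi\tau}\Big)^4\Big|\sum_kA_k(\tau)e^{2\pi\mathrm i\tau\ip k{x'}}\Big|^2d\tau,\qquad A_k(\tau)=\sum_j\omega_{kj}e^{-8\pi\mathrm ij\tau}.
\]
Keep only $\tau\in[\frac14,\frac12]$, where the first factor is at least $(2/\pi)^4$. Integrate in $x'$, keeping only the cube $[0,1/\tau]^{d-1}\subset[0,4]^{d-1}$. The exponentials are orthogonal on this cube, so the squared sum has integral at least $\sum_k|A_k(\tau)|^2$. Since $\int_{1/4}^{1/2}|A_k|^2\,d\tau=\frac14\sum_j\omega_{kj}^2$, claim (\ref{riesz}) follows.

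\smallskip\noindent\textit{Step 2: truncation.} Let $B=20/\kappa$, and write $[f]$ for $f$ truncated to $[-B,B]$. For each $x$ and $k$, at most one $j$ contributes to $\Psi_\omega(x)$, and there are $M/Q$ values of $k$. For uniformly random signs, $\Psi_\omega(x)$ therefore has variance at most 1 and fourth moment at most 3. Hence $\E\|\Psi_\omega-[\Psi_\omega]\|_2^2\le3/B^2$. By Markov's inequality, at least half of all sign vectors satisfy $\|\Psi_\omega-[\Psi_\omega]\|_2\le\kappa/8$. Call these \emph{good}.

\smallskip\noindent\textit{Step 3: counting.} As $f$ ranges over an affine space of dimension $D$, the sets $\{(x,t):t<f(x)\}$ have VC dimension at most $D$ \cite{wd}. By Haussler's theorem \cite{hau}, under any probability measure, such a class has at most $e(D+1)(2e/\xi)^D$ members whose pairwise symmetric differences all have measure at least $\xi\in(0,1]$. Apply this to the uniform measure on $\mathcal X\times[-B,B]$, where the symmetric difference has measure $\|[f]-[f']\|_1/(2B)$. With $\beta=\kappa^2/(256B)$, the truncated members of the space are covered by at most $C^{D+1}$ balls of $L^1$ radius $\beta$, whose centers are bounded by $B$.

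Take $c_0\le\beta$ and suppose that the lemma fails. Truncation does not increase distances, so each $[\Psi_\omega]$ is within $2\beta$ of a center in $L^1$. It is then within $\sqrt{4B\beta}=\kappa/8$ of that center in $L^2$. If $\omega$ is good, $\Psi_\omega$ is within $\kappa/4$ of the center. By (\ref{riesz}), two good sign vectors with the same center differ in at most $M/16$ places. A Hamming ball of that radius has at most $2^{M/2}$ points. Thus
\[
2^{M-1}\le e^{c_0M}\,C^{c_0M+1}\,2^{M/2},
\]
which is false when $c_0$ is small and $M$ is large. \QED

\noindent\textit{The clues.} Fix an affine bijection $\iota$ from $\R^d$ onto $\{v\in\R^K:\sum_\theta v_\theta=1\}$ that sends $\mathcal X$ into the probability simplex. Draw $X$ from $\mu$, and then draw $\theta$ from $\iota(X)$. Consider the $n=3M$ affine functions
\[
\ell_i(x)=x_1+\frac{\ip k{x'}-4j+s}{Q},\qquad i=(k,j,s),\quad s\in\{1,0,-1\}.
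\]
Let $Y_i=1$ if $\ell_i(X)>0$, and $Y_i=0$ otherwise. This defines the prior, $n$ binary clues, and one admissible joint law. The coefficients of the $\ell_i$ are bounded, so $\ell_i(x)=\ip{u_i}{\iota(x)}$ for vectors with $|u_i|_\infty\le C_2$, where $C_2$ depends only on $K$.

\medskip\noindent\textit{The decision problem.} Given signs $\omega$, put $\xi_i=2+\omega_{kj}$ if $s=\pm1$, and $\xi_i=2-2\omega_{kj}$ if $s=0$. Then $0\le\xi_i\le4$. Define the polytope
\[
U=\Big\{\tfrac12\one+\frac1{24C_2M}\sum_iz_i\xi_iu_i:\ z\in[0,1]^n\Big\}\subset[0,1]^K .
\]
By (\ref{hat}),
\begin{equation}
h(\iota(x))=\frac12+\frac1{24C_2M}\sum_i\xi_i\ell_i(x)^+=h_0(x)+\zeta\Psi_\omega(x),\qquad\zeta=\frac{M^{-1/\gamma}}{24C_2},
\end{equation}
where $h_0$ does not depend on $\omega$. The rule $z_i=Y_i$ has a payoff that is additive over the clues, so it earns the same amount under every admissible joint law. Computing under the law above gives $V([n])\ge\E\,h(\iota(X))$.

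\medskip\noindent\textit{The loss of a panel.} Let $E_S$ be the span of the affine functions and of their products with the indicators $Y_i(x)$ of $\{\ell_i>0\}$, for $i\in S$. This space has dimension at most $K(|S|+1)$ and does not depend on $\omega$. Take an optimal score sheet for $S$ and put
\[
f(x)=\Big\langle t-\sum_{i\in S}\pi_i(Y_i(x)),\ \iota(x)\Big\rangle .
\]
Then $f\in E_S$. Lemma \ref{dual} gives $\E f(X)=V(S)$, and attainability gives $f\le h\circ\iota$ on $\mathcal X$. Consequently
\begin{equation}\label{loss}
V([n])-V(S)\ge\|h\circ\iota-f\|_1=\zeta\,\big\|\Psi_\omega-(f-h_0)/\zeta\big\|_1 .
\end{equation}

For a small constant $c_1$ and large $M$, there are at most $e^{c_0M}$ panels with $|S|\le c_1M$, and each affine space $(E_S-h_0)/\zeta$ has dimension at most $c_0M$. Choose $\omega$ by Lemma \ref{far}. By (\ref{loss}), each of these panels loses at least $c_0\zeta$. Given a small $\eps$, take the largest $Q$ for which $c_0\zeta>\eps$. Then $N(K,\eps)>c_1M\ge c\,\eps^{-\gamma}$. \QED

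\section{Multiclass Classification}
We now fix the tolerance and let the number of classes grow. The task is to name the class, so $U$ is the probability simplex and $V(S)$ is the guaranteed accuracy. Let $N_{\rm acc}(K,\eps)$ be the threshold defined by (\ref{def}) for this decision problem. Let $N^{q}_{\rm acc}(K,\eps)$ be the same threshold when each clue has at most $q$ outcomes.

\begin{thm}
Fix $0<\eps<1$ and let $s=\lceil1/\eps\rceil$. There are $c_\eps,C_\eps>0$ such that, for all large $K$,
\begin{equation}\label{acc}
c_\eps K^s\le N_{\rm acc}(K,\eps)\le\sum_{j=2}^s\binom Kj ,
\end{equation}
and, for $2\le q\le s$,
\begin{equation}\label{accq}
c_\eps K^q\le N^q_{\rm acc}(K,\eps)\le C_\eps K^q\log K .
\end{equation}
\end{thm}
The exponent of $K$ in (\ref{acc}) thus rises by one each time $\eps$ falls below $\frac12,\frac13,\frac14,\dots$

\subsection{The Alibi Thought Experiment}
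One of $K$ equally likely suspects is guilty. Fix $2\le q\le s$. For every set $T$ of $q$ suspects there is a witness, who gives an alibi to one innocent member of $T$, chosen uniformly. We do not know whether the witnesses have conferred.

If we hear them all, every set of $q$ suspects contains someone with an alibi. At most $q-1$ suspects remain, and the guilty one is among them. Guessing uniformly among those who remain shows that
\[
V([n])\ge\frac1{q-1}\ge\frac1{s-1}>\eps .
\]

Now suppose that we hear only a panel $S$. Choose an integer $L\ge s$, depending only on $\eps$, with $1/L<1/(s-1)-\eps$. Draw a uniformly random set $W$ of $L$ suspects, and let $\theta$ be uniform in $W$. Using fresh randomness, witness $T$ names a uniform member of $T\setminus W$ if that set is nonempty, and a uniform member of $T\setminus\{\theta\}$ otherwise. Given $\theta$, the law of this answer is supported on $T\setminus\{\theta\}$ and is invariant under permutations of that set. It is therefore uniform, and the joint law is admissible.

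Unless some $T\in S$ lies inside $W$, the culprit is still uniform in $W$ given $W$ and all answers of the panel. Hence
\[
V(S)\le\frac1L+|S|\binom Lq\Big/\binom Kq .
\]
So $V(S)\ge V([n])-\eps$ forces $|S|\ge c_\eps K^q$. This proves the lower bound in (\ref{accq}), and $q=s$ gives the one in (\ref{acc}). \QED

\subsection{Proof of the Upper Bound in (\ref{acc})}
Write $v(T)=\sum_{\theta\in T}v_\theta$. For the simplex, $v$ is attainable exactly when $\sum_\theta v_\theta^+\le1$, that is, when $v(T)\le1$ for every $T$. Take the optimal sheet of Lemma \ref{dual}, and consider the linear program
\begin{equation}\label{lp}
\text{minimize }\sum_iw_ic_i\quad\text{subject to}\quad w\ge0,\quad\sum_iw_ig_i(\one_T)\ge t(T)-1\ \text{ for }2\le|T|\le s .
\end{equation}
The point $w=\one$ is feasible and the objective is nonnegative. So there is a basic optimal solution $w$, and it has at most $\sum_{j=2}^s\binom Kj$ nonzero entries.

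For any outcomes $y$, the vector $v=t-\sum_iw_i\pi_i(y_i)$ satisfies $v(T)\le1$ whenever $|T|\le s$. For singletons this follows from $t\le\one$. Fewer than $s$ coordinates of $v$ can therefore exceed $1/s$, and those coordinates have sum at most 1. Hence $v-\one/s$ is attainable. The sheet with initial vector $t-\one/s$ and penalties $w_i\pi_i$ has value at least $V([n])-1/s\ge V([n])-\eps$. \QED

\subsection{What If the Clues Have Few Outcomes?}
It remains to prove the upper bound in (\ref{accq}). We use standard importance sampling. Let $1\le|T|\le2s$. For each outcome of clue $i$, pick a class in $T$ with the largest penalty. These classes form a set $T'\subset T$ with $|T'|\le q$, and
\[
g_i(\one_T)\le2s\,g_i(\one_{T'}),\qquad G(\one_{T'})\le G(\one_T).
\]
Omitting terms with a zero denominator, put
\[
\sigma_i=\frac{c_i}{\sum_jc_j}+\sum_{1\le|T'|\le q}\frac{g_i(\one_{T'})}{G(\one_{T'})} .
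\]
Then $\sum_i\sigma_i\le1+K^q$, $\,c_i\le\sigma_i\sum_jc_j$, and $g_i(\one_T)\le2s\,\sigma_iG(\one_T)$.

Let $\xi=\eps/6$, and let $L=C_3s^2\xi^{-2}\log K$ with $C_3$ a large absolute constant. Keep clue $i$ independently with probability $\min(1,L\sigma_i)$, and weight a kept clue by the reciprocal of that probability. In the weighted versions of $G(\one_T)$ and of $\sum_ic_i$, each random term is at most $2s/L$ times the mean of the sum. By Chernoff's inequality, each sum deviates from its mean by more than a fraction $\xi$ with probability at most $2\exp(-\xi^2L/(6s))$. There are at most $K^{2s}+1$ sums. Together with Markov's inequality, this shows that some outcome of the sampling has no such deviation and keeps at most $2L(1+K^q)$ clues.

Divide those weights by $1-\xi$. They are then feasible for (\ref{lp}) with $2s$ in place of $s$, and their cost is at most $(1+3\xi)\sum_ic_i$. Also $\sum_ic_i\le1$, because $t\le\one$ and $V([n])\ge0$. The argument of the preceding subsection now gives a loss of at most $1/(2s)+3\xi\le\eps$. \QED

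\section{Implications and Conclusion}
Whether evidence saturates depends on what is known about it. If the clues are known to be independent, no fixed number of them always captures most of their value. If only their separate error rates are known, such a number exists for every tolerance. Theorem 1 gives its exact order for a fixed number of classes, and Theorem 2 gives its exact order for classification among many classes. Neither upper bound involves the number of clues on offer, so both apply however long the observer in \cite{bal22} keeps looking.

Three limits should be kept in mind. The results concern what can be guaranteed, and under a particular joint law further clues may still help. The panel must be chosen for the prior and the decision at hand. Finally, we have not determined how the constants of Theorem 1 grow with $K$, or whether the logarithm in (\ref{accq}) is needed when $q<s$.

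Once a well-chosen panel has reached the threshold, all the remaining clues together can add at most $\eps$ to the guarantee. Any larger gain from them requires learning how they depend on one another.

\end{document}
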